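\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon_M}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}

\begin{document}
\title{Worst-case optimal iterative refinement with an inexact solver for linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the smallest worst-case error attainable with $k$ calls of an inexact solver for $Ax=b$. The solver is a black box, possibly nonlinear and different at every call, whose deviation from a fixed linear map satisfies one normwise bound. The worst case is taken over any bounded class of such error models that is closed under direct sums and orthogonal changes of coordinates. No symmetry or normality is assumed.

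If the operations outside the solver are exact, the answer for every $k$ is the same as for linear solvers satisfying the same bound. Iterative refinement with a triangular matrix of relaxation parameters comes arbitrarily close to it. No algorithm, even a randomized one, does better with a dimension-independent number of products with $A$ and $A^T$. The optimal convergence factor is given by the Green function of a pseudospectrum, and convergence can be guaranteed exactly when this set neither contains nor surrounds the origin. We also find when a constant relaxation, such as Wilkinson's $\omega=1$, is optimal. In floating point arithmetic a convergent restarted method is forward stable if the machine precision is small enough.
\end{abstract}

\medskip

\noindent {\bf AMS2020 MSC:} 65F10, 65G50, 65Y20

\section{Introduction}
\label{intro}
Let $A\in\R^{n\times n}$ be nonsingular and let $x^*$ be the solution of $Ax=b$. Suppose that a basic solver $S$ returns, for any vector $r$, a rough approximation $S(r)$ to $A^{-1}r$. It may be a factorization applied in low precision, an inner iteration or a nonlinear preconditioner. Wilkinson's iterative refinement \cite{Wilkinson} improves an approximation $x_j$ by adding $S(b-Ax_j)$. The relaxed method IR($\omega$), proposed by Wu and Wang \cite{Wu} for $0<\omega<1$, adds $\omega$ times this correction.

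Smoktunowicz, Kierzkowski and Wr\'obel \cite{SKW}, extending a result of Jankowski and Wo\'zniakowski \cite{JW}, studied solvers with
\begin{equation}\label{q}
\|S(r)-A^{-1}r\|\le q\,\|A^{-1}r\|.
\end{equation}
They showed that IR($\omega$) is forward stable if $q\le0.1$, $|1-\omega|+\omega q\le0.6$ and $A$ is not too ill-conditioned. From experiments they concluded that $\omega=1$ is the best choice. This raises a more general question: given what is known about the errors of $S$, what is the best possible way to use it?

A single number $q$ often describes these errors poorly. In the first experiment of \cite{SKW} the relative error of the solver is about $0.68$, yet the refinement behaves as if the solver were exact. We therefore use a more flexible description. A {\bf model} is a triple $(T,B,C)$ of real matrices, and $S$ {\bf obeys} it if every call satisfies
\begin{equation}\label{model}
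S(Au)=Tu+Bd\quad\mbox{for some $d$ with}\quad\|d\|\le\|Cu\|.
\end{equation}
The triple stays fixed during the computation. The vector $d$ may depend in any way on $u$ and on the earlier calls.

Condition (\ref{q}) is the model $(I,qI,I)$. A preconditioner $M$ applied with relative error $q$ gives $(M^{-1}A,I,qM^{-1}A)$. The backward error bound $\|r-MS(r)\|\le\delta\|S(r)\|$, where $M$ is the product of computed factors and $\delta\|M^{-1}\|<1$, takes the form (\ref{model}) after completing the square.

We replace the number $\omega$ by a real lower triangular matrix.

\medskip

{\bf Algorithm IR($\Omega$)}

\medskip

Given $\Omega=(\omega_{ji})_{0\le i\le j<k}$ and $x_0$. For $j=0,\ldots,k-1$:
\begin{enumerate}
\item Form the residual $r_j=b-Ax_j$.
\item Call the solver, $p_j=S(r_j)$.
\item Update $x_{j+1}=x_j+\sum_{i\le j}\omega_{ji}\,p_i$.
\end{enumerate}

\medskip

The choice $\Omega=\omega I$ gives IR($\omega$). We shall show that a suitable $\Omega$ makes this method as good, in the worst case, as any black-box method.

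By a {\bf class} we mean a nonempty set $\F$ of models, of various dimensions, with $\|T\|,\|B\|,\|C\|\le\beta$ for some constant $\beta$. We require it to be closed under direct sums and under the changes $(T,B,C)\mapsto(Q^TTQ,Q^TB,CQ)$ with $Q$ orthogonal. Every bounded set of models, in particular a single one, generates a class. Thus our worst case ranges over unbounded dimensions. Some such convention is needed, since $n$ products with $A$ reveal the whole system.

The linear solvers that obey models in $\F$ are $S=NA^{-1}$, where $N$ belongs to
\[
\N=\{T+B\Delta C:\ (T,B,C)\in\F,\ \Delta\mbox{ real},\ \|\Delta\|\le1\}.
\]
Let $\Pi_k$ be the space of real polynomials of degree at most $k$, and put
\begin{equation}\label{Ek}
\|P\|_\F=\sup_{N\in\N}\|P(N)\|,\qquad
E_k=\inf\{\|P\|_\F:\ P\in\Pi_k,\ P(0)=1\}.
\end{equation}
Our main result is that, for every class and every $k$, the number $E_k$ is the infimum of the worst-case relative errors attainable with $k$ calls of an \emph{arbitrary} solver obeying a model in $\F$. Errors that vary from call to call are therefore no more harmful than one fixed linear perturbation. Every polynomial bound valid on $\N$ carries over to inexact solvers, with an arbitrarily small loss in the constant.

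Earlier work on this subject analyzes particular methods. Refinement has been accelerated by Chebyshev iteration \cite{AS} and by GMRES \cite{CH}. Varying errors were studied for Chebyshev iteration in \cite{GO} and for conjugate gradients in \cite{GY,Notay}. Knyazev and Lashuk \cite{KL} proved that a varying preconditioner can slow conjugate gradients down to steepest descent. For flexible GMRES \cite{Saad}, G\"uttel and Nyman recently obtained a sharp bound for inner relative residuals up to $1/2$ \cite{GN1}, and an Elman-type bound \cite{GN2}. Lower bounds for general algorithms are known when the products are exact (see \cite{Nem,DEM,Chen}). Pseudospectra give upper bounds for GMRES with a fixed matrix \cite{TE} or a fixed perturbation of it \cite{SEM}. Here they give the exact optimal convergence factor.

The separation argument in our proof is of the kind used for the lossless S-procedure \cite{MT}. Drori and Taylor \cite{DT} derive coefficients of optimization methods from dual multipliers. The closest analogue of our result that we know is the theorem of Hairer and T\"urke \cite{HT}, which realizes A-stable stability functions by B-stable Runge--Kutta methods. The step we add is to let a triangular factor of the multiplier choose the vectors at which the solver is called.

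Unless stated otherwise, $\|\cdot\|$ is the $2$-norm, and $\kappa(A)=\|A\|\|A^{-1}\|$. Operations outside the solver are exact, except in Section \ref{stab}.

Section \ref{opt} contains the proof of the main result. In Section \ref{rate} we find the optimal convergence factor and compare it with that of IR($\omega$). Section \ref{stab} treats rounding errors, and Section \ref{ex} gives examples.

\section{Optimality of IR($\Omega$)}
\label{opt}
Fix a class $\F$ and $k\ge1$. A {\bf trajectory} of a model $(T,B,C)$ is a pair of vector-valued linear maps, $u$ on $\Pi_k$ and $d$ on $\Pi_{k-1}$, such that
\begin{equation}\label{traj}
u(zf)=Tu(f)+Bd(f),\qquad f\in\Pi_{k-1}.
\end{equation}
Here $z$ is the variable of the polynomials. No bound on $d$ is imposed. With a trajectory we associate the quadratic form
\[
\Phi(f)=\|Cu(f)\|^2-\|d(f)\|^2,\qquad f\in\Pi_{k-1}.
\]
A linear solver produces trajectories with $\Phi(f)\ge0$ for all $f$. A general solver guarantees this only for the $k$ polynomials that correspond to its calls. The first lemma shows that $k$ well chosen polynomials are enough.

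\begin{lemma}\label{lem1}
Let $P\in\Pi_k$ and $\gamma>\|P\|_\F$. There are real polynomials $P_0,\ldots,P_{k-1}$, with $\deg P_j=j$ and $P_j(0)=1$, and numbers $\lambda_j>0$, such that every trajectory of every model in $\F$ satisfies
\begin{equation}\label{cert}
\|u(P)\|^2+\sum_{j=0}^{k-1}\lambda_j\Phi(P_j)\le\gamma^2\|u(1)\|^2.
\end{equation}
\end{lemma}

\begin{proof}
We identify $\Phi$ with its symmetric matrix in the basis $1,z,\ldots,z^{k-1}$, and write $[f]\in\R^k$ for the coefficient vector of $f$. For a trajectory put
\[
s=\|u(1)\|^2+\sum_{i<k}\|d(z^i)\|^2,\qquad
a=\|u(P)\|^2-\gamma^2\|u(1)\|^2.
\]
Let $\mathcal K$ be the set of pairs $(a,\Phi)$ that arise from trajectories with $s=1$ of models in $\F$. By (\ref{traj}) and the bound $\beta$, this set is bounded. It is also convex. Indeed, two trajectories with $s=1$ and a number $t\in[0,1]$ give the trajectory
\[
\bigl(\sqrt t\,u_1\oplus\sqrt{1-t}\,u_2,\ \sqrt t\,d_1\oplus\sqrt{1-t}\,d_2\bigr)
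\]
of the direct sum of their models. It has $s=1$, and its pair is the corresponding convex combination.

We claim that the closure of $\mathcal K$ does not meet the closed cone
\[
\mathcal C=\{(a,\Phi):\ a\ge0,\ \Phi\succeq0\}.
\]
Otherwise, for arbitrarily small $\eta>0$, there is a trajectory with $s=1$, $a\ge-\eta$ and
\[
\|d(f)\|^2\le\|Cu(f)\|^2+\eta\,\|[f]\|^2,\qquad f\in\Pi_{k-1}.
\]
The linear map $(Cu(f),\sqrt\eta\,[f])\mapsto d(f)$ is then well defined on a subspace and has norm at most $1$. Extending it by zero on the orthogonal complement, we obtain
\[
d(f)=\Delta Cu(f)+\sqrt\eta\,\Delta'[f],\qquad\|\Delta\|\le1,\quad\|\Delta'\|\le1.
\]
Put $N=T+B\Delta C\in\N$. From (\ref{traj}) we get $u(z^{i+1})=Nu(z^i)+\mathcal O(\sqrt\eta)$ for $i<k$. Hence
\[
u(P)=P(N)u(1)+\mathcal O(\sqrt\eta),\qquad
d(z^i)=\Delta CN^iu(1)+\mathcal O(\sqrt\eta),
\]
with constants that depend only on $k$, $\beta$ and $P$. Since $s=1$, the second relation implies $c\le\|u(1)\|\le1$ for small $\eta$, where $c>0$ does not depend on $\eta$. The first relation now gives
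\[
a\le-(\gamma^2-\|P\|_\F^2)\,c^2+\mathcal O(\sqrt\eta).
\]
For small $\eta$ this contradicts $a\ge-\eta$, and the claim follows.

A compact convex set and a closed convex cone that are disjoint can be strictly separated. So there are $\lambda\ge0$ and a symmetric matrix $Y\succeq0$ with
\begin{equation}\label{sep}
\sup_{(a,\Phi)\in\mathcal K}\ \bigl(\lambda a+\operatorname{tr}(Y\Phi)\bigr)<0.
\end{equation}
As $\mathcal K$ is bounded, (\ref{sep}) survives small changes of $\lambda$ and $Y$. We may thus assume that $\lambda>0$ and that $Y$ is positive definite, and after scaling that $\lambda=1$.

The Cholesky factorization, taken in reversed order of the indices, gives $Y=ZZ^T$ with $Z$ nonsingular and upper triangular. After another small change, the first row of $Z$ has no zero entry. The columns of $Z$ are then the coefficient vectors of polynomials $Z_0,\ldots,Z_{k-1}$ with $\deg Z_j=j$ and $Z_j(0)\ne0$. Put $P_j=Z_j/Z_j(0)$ and $\lambda_j=Z_j(0)^2$. Then
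\[
\operatorname{tr}(Y\Phi)=\sum_j\Phi(Z_j)=\sum_j\lambda_j\Phi(P_j),
\]
so (\ref{sep}) gives (\ref{cert}) for $s=1$. The general case follows by homogeneity, since a trajectory with $s=0$ is zero.
\end{proof}

\begin{theorem}\label{upper}
For every $\gamma>E_k$ there is a matrix $\Omega$, depending only on $\F$, $k$ and $\gamma$, such that IR($\Omega$) satisfies
\begin{equation}\label{contr}
\|x_k-x^*\|\le\gamma\,\|x_0-x^*\|
\end{equation}
for all nonsingular $A$, all $b$ and $x_0$, and every solver that obeys a model in $\F$.
\end{theorem}

\begin{proof}
Choose $P\in\Pi_k$ with $P(0)=1$ and $\|P\|_\F<\gamma$. Take $P_0,\ldots,P_{k-1}$ from Lemma \ref{lem1} and put $P_k=P$. The polynomial $(P_j-P_{j+1})/z$ belongs to $\Pi_j$, so there are unique numbers $\omega_{ji}$ with
\begin{equation}\label{rec}
P_{j+1}=P_j-\sum_{i\le j}\omega_{ji}\,zP_i,\qquad j=0,\ldots,k-1.
\end{equation}

Run IR($\Omega$) and let $e_j=x^*-x_j$. Since $r_j=Ae_j$, we have
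\begin{equation}\label{run}
e_{j+1}=e_j-\sum_{i\le j}\omega_{ji}p_i,\qquad
p_j=Te_j+Bd_j,\qquad\|d_j\|\le\|Ce_j\|.
\end{equation}
The polynomials $P_0,\ldots,P_{k-1}$ form a basis of $\Pi_{k-1}$, and $1,zP_0,\ldots,zP_{k-1}$ form a basis of $\Pi_k$. We can therefore define linear maps by
\[
u(1)=e_0,\qquad u(zP_j)=p_j,\qquad d(P_j)=d_j\qquad(j<k).
\]
Comparing (\ref{rec}) with (\ref{run}), we find by induction that $u(P_j)=e_j$ for $j\le k$. Hence (\ref{traj}) holds on a basis of $\Pi_{k-1}$, and $(u,d)$ is a trajectory. Moreover, $\Phi(P_j)=\|Ce_j\|^2-\|d_j\|^2\ge0$ for $j<k$. Now (\ref{cert}) gives $\|e_k\|\le\gamma\|e_0\|$.
\end{proof}

The algorithm uses no inner products. By a change of variables, Theorem \ref{upper} therefore holds in any inner-product norm, provided that the model is stated in that norm too. The norm $\|A\cdot\|$ gives a bound for the residual.

The proof also indicates how to compute $\Omega$. For a fixed model, a trajectory is determined by $u(1),d(1),\ldots,d(z^{k-1})$. By a Schur complement, the condition $a+\operatorname{tr}(Y\Phi)\le0$ is a linear matrix inequality in $(P,Y,\gamma^2)$. It is additive over direct sums, so it need only be imposed on the models that generate $\F$. If there are finitely many, $E_k^2$ is the value of a semidefinite program, and a strictly feasible point yields $\Omega$ through (\ref{rec}).

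It matters that (\ref{model}) is a single inequality. Suppose instead that $y=S(Au)$ is known to satisfy $y\perp u$ and $\|y\|=\|u\|$, with $n=4$. Every linear solver then has $N^2=-I$, and two calls give the exact solution. A nonlinear solver can keep all its answers orthogonal to $e_0$, and then no choice of $\Omega$ reduces the error.

We turn to the lower bound. The next lemma is a version, for a class, of the minimax argument relating ideal and worst-case GMRES (compare \cite{FJKM}).

\begin{lemma}\label{lem2}
For every $\eta\in(0,1)$ there are $N\in\N$ and a unit vector $\xi$ such that $\|P(N)\xi\|\ge(1-\eta)E_k$ for all $P\in\Pi_k$ with $P(0)=1$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the set of quadratic forms $H(P)=\|P(N)\xi\|^2$ on $\Pi_k$, where $N\in\N$ and $\|\xi\|=1$. It is bounded, and it is convex because $\N$ is closed under direct sums. The value $H(P)$ is linear in $H$ and convex in $P$. By the minimax theorem, the closure of $\mathcal H$ contains a form $H_*$ with $H_*(P)\ge E_k^2$ whenever $P(0)=1$.

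Take $H_1$ in the relative interior of $\mathcal H$. Then $(1-\eta)H_*+\eta H_1$ belongs to $\mathcal H$. Since $H_1\ge0$, its values at these polynomials are at least $(1-\eta)E_k^2$.
\end{proof}

Take any nonsingular $A$ of the same order as $N$, and let $S=NA^{-1}$, $x^*=\xi$ and $x_0=0$. After $k$ calls, flexible GMRES and flexible conjugate gradients have errors of the form $P(N)\xi$ with $P\in\Pi_k$ and $P(0)=1$. So they cannot beat $E_k$.

To cover other methods, define a {\bf black-box algorithm} as a measurable, possibly randomized, procedure that receives $b$ and returns a vector $\hat x$. It may call $S$ at most $k$ times and multiply by $A$ or $A^T$ at most $J$ times. The arguments are arbitrary and may be chosen adaptively. The algorithm has no other access to $A$ or $S$.

\begin{theorem}\label{lower}
For all $k$, $J$ and $\eta\in(0,1)$ there are a dimension $n$ and a random problem $(A,b,S)$ with the following properties. The matrix $A$ is symmetric positive definite, $S$ is linear and obeys a model in $\F$, $\|x^*\|=1$, and every black-box algorithm satisfies
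\[
\|\hat x-x^*\|\ge(1-\eta)E_k
\]
with probability at least $1-\eta$.
\end{theorem}

\begin{proof}
Take $N$ and $\xi$ from Lemma \ref{lem2} and put $h=J+k+1$. Let $D=\operatorname{diag}(t^i)_{|i|\le h}$ with $t>1$, and let $v$ be the unit vector proportional to $(t^{-i^2/2})_{|i|\le h}$. For $|l|\le h$ the vector $D^lv$ is proportional to $(t^{-(i-l)^2/2})_{|i|\le h}$, which tends to the $l$th coordinate vector as $t\to\infty$. We can thus fix $t$ so large that
\begin{equation}\label{graded}
\Bigl\|\sum_{|l|\le h}w_l\otimes D^lv\Bigr\|\ge(1-\eta)\|w_0\|
\end{equation}
for all vectors $w_l$. Put $A_0=I\otimes D$, $S_0=N\otimes D^{-1}$, $\xi_0=\xi\otimes v$ and
\[
\mathcal V_{a,c}=\operatorname{span}\{A_0^iS_0^j\xi_0:\ 1\le i\le a+1,\ 0\le j\le c\}.
\]
The matrices $A_0$ and $S_0$ commute, and $A_0^iS_0^j\xi_0=N^j\xi\otimes D^{i-j}v$. If $w\in\mathcal V_{J,k}$, then $\xi_0-w$ is a sum as in (\ref{graded}) with $w_0=P(N)\xi$, where $P\in\Pi_k$ and $P(0)=1$. Hence
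\begin{equation}\label{dist}
\operatorname{dist}(\xi_0,\mathcal V_{J,k})\ge(1-\eta)^2E_k.
\end{equation}

We now hide the coordinates by a random rotation, a standard device in such lower bounds (see \cite{DEM}). Let $m$ be the order of $A_0$, let $\ell$ be large, and fix a unit vector $f\in\R^\ell$. With $Q$ a Haar distributed orthogonal matrix of order $n=m\ell$, put
\[
A=Q^T(A_0\otimes I)Q,\qquad S=Q^T(S_0\otimes I)Q,\qquad x^*=Q^T(\xi_0\otimes f),
\]
and $b=Ax^*$. The matrix $SA$ is orthogonally similar to a direct sum of copies of $N$, so $S$ obeys a model in $\F$.

Fix the random choices of the algorithm and reveal $Q$ gradually. At each moment $Q$ has been revealed on the span $V$ of $b$ and of the previous queries and answers. Conditionally, it is a uniformly distributed isometry from $V^\perp$ to $(QV)^\perp$. If a query $x$ has a nonzero component orthogonal to $V$, the image of its direction is uniform on the unit sphere of $(QV)^\perp$. We generate this image by projecting a fresh standard Gaussian vector onto $(QV)^\perp$ and normalizing. To answer the query, we reveal $Q^T$ on $(A_0\otimes I)Qx$ or on $(S_0\otimes I)Qx$. The output $\hat x$ is treated as one last query, without an answer.

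It suffices to draw $h$ independent Gaussian vectors in advance. Regard them as $m\times\ell$ matrices, and let $\mathcal E\subset\R^\ell$ be the span of all their rows. The space $\R^m\otimes\mathcal E$ contains these vectors and is invariant under $A_0\otimes I$ and $S_0\otimes I$. By induction, after $a$ products and $c$ calls of the solver,
\[
QV\subset\mathcal V_{a,c}\otimes f+\R^m\otimes\mathcal E.
\]
Projecting $Q(x^*-\hat x)$ onto $\R^m\otimes\mathcal E^\perp$ and using (\ref{dist}), we get
\[
\|x^*-\hat x\|\ge(1-\eta)^2E_k\operatorname{dist}(f,\mathcal E).
\]

The distribution of $\mathcal E$ is rotation invariant and $\dim\mathcal E\le mh$. So the expected value of $1-\operatorname{dist}(f,\mathcal E)^2$ is at most $mh/\ell$. For large $\ell$, Markov's inequality gives $\operatorname{dist}(f,\mathcal E)\ge1-\eta$ with probability at least $1-\eta$. Replacing $\eta$ by $\eta/3$ finishes the proof.
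\end{proof}

With $x_0=0$, IR($\Omega$) is a black-box algorithm with $J=k-1$. Theorems \ref{upper} and \ref{lower} thus show that the optimal worst-case error equals $E_k$ for every fixed $J\ge k-1$. The class restricts only the behaviour of the solver, and the matrix $A$ in Theorem \ref{lower} may be very ill-conditioned.

\section{Convergence factors}
\label{rate}
For $z\in\mathbb C$ define
\[
R(z)=\sup_\F\|(zI-T)^{-1}\|,\qquad G(z)=\sup_\F\|C(zI-T)^{-1}B\|,
\]
where $R(z)=\infty$ if $z$ is an eigenvalue of some $T$. The {\bf pseudospectrum} of the class is
\[
\Lambda=\{z:\ R(z)=\infty\ \mbox{ or }\ G(z)\ge1\}.
\]
The suprema may be taken over any set that generates $\F$. For a single model, $\Lambda$ is the spectral value set of \cite{HP}. For $(T,\delta I,I)$ it is the closed $\delta$-pseudospectrum of $T$.

By the Neumann series, the set where $R<\infty$ is open, and $R$ and $G$ are continuous on it. Also, $z\notin\Lambda$ for $|z|>\beta+\beta^2$. Hence $\Lambda$ is compact. It is nonempty and symmetric about the real axis.

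\begin{lemma}\label{lem3}
Let $\Gamma$ be a finite system of closed contours in $\mathbb C\setminus\Lambda$ that winds once around each point of $\Lambda$. For every real polynomial $P$,
\begin{equation}\label{two}
\max_\Lambda|P|\le\|P\|_\F\le c_\Gamma\max_\Gamma|P|,\qquad
c_\Gamma=\frac1{2\pi}\int_\Gamma\Bigl(R+\frac{\beta^2R^2}{1-G}\Bigr)|dz|.
\end{equation}
\end{lemma}

\begin{proof}
Let $N=T+B\Delta C\in\N$, $z\notin\Lambda$ and $X=(zI-T)^{-1}$. Then
\[
(zI-N)^{-1}=X+XB(I-\Delta CXB)^{-1}\Delta CX.
\]
So the eigenvalues of $N$ lie in $\Lambda$, and Cauchy's formula gives the upper bound.

For the lower bound we may use complex $\Delta$. Indeed, separating real and imaginary parts turns a complex contraction into a real one for the direct sum of two copies of the model. This does not change $\|P(N)\|$.

Fix $z\in\Lambda$. We show that $\|(N-zI)v\|/\|v\|$ can be made arbitrarily small with such $N$ and complex $v\ne0$. If $R(z)=\infty$, take $\Delta=0$. Otherwise, given $\eta\in(0,1)$, choose a model and a unit vector $d$ for which $v=(zI-T)^{-1}Bd$ satisfies $\|Cv\|\ge1-\eta$. There is a contraction $\Delta$ with $\Delta Cv=(1-\eta)d$. Then $(N-zI)v=-\eta Bd$, while $\|v\|\ge(1-\eta)/\beta$, as required.

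Finally, $P(N)v-P(z)v=P_z(N)(N-zI)v$ for a fixed polynomial $P_z$, and $\|N\|\le\beta+\beta^2$. Hence $|P(z)|\le\|P\|_\F$.
\end{proof}

Define
\[
\rho=\inf_{k\ge1}\ \inf\bigl\{\max_\Lambda|P|^{1/k}:\ P\in\Pi_k,\ P(0)=1\bigr\}.
\]
By the symmetry of $\Lambda$, complex polynomials would give the same number. Let $\mathcal D$ be the unbounded component of $\mathbb C\setminus\Lambda$. We use the following classical fact (see \cite[Section 5.5]{Ransford} and \cite{DTT}). If $0\in\mathcal D$ and $\Lambda$ has positive capacity, then
\begin{equation}\label{green}
\rho=e^{-g(0)}<1,
\end{equation}
where $g$ is the Green function of $\mathcal D$ with pole at infinity. If $0\in\mathcal D$ and the capacity is zero, then $\rho=0$.

\begin{theorem}\label{factor}
For every class, $E_k\ge\rho^k$ for all $k\ge1$, and $\lim_{k\to\infty}E_k^{1/k}=\rho$. If $0\in\mathcal D$, then $\rho<1$. If $0\notin\mathcal D$, then $E_k=1$ for all $k$.
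\end{theorem}

\begin{proof}
The inequality $E_k\ge\rho^k$ follows from (\ref{two}). Given $\tau>\rho$, choose $m$ and $P\in\Pi_m$ with $P(0)=1$ and $|P|<\tau^m$ on $\Lambda$. Choose $\Gamma$ inside the open set where $|P|<\tau^m$. Applying (\ref{two}) to $P^j$ gives $E_{mj}\le c_\Gamma\tau^{mj}$. Since $E_k$ is nonincreasing, $\limsup E_k^{1/k}\le\tau$.

The case $0\in\mathcal D$ was described above. If $0\notin\mathcal D$, then $|P(0)|\le\max_\Lambda|P|$ by the maximum principle. Hence $E_k\ge1$, and $P=1$ gives equality.
\end{proof}

We now compare this with a constant relaxation. Let $E_k(\omega)$ be the supremum of $\|x_k-x^*\|/\|x_0-x^*\|$ for IR($\omega$), taken over all problems, all $x_0\ne x^*$ and all solvers obeying a model in $\F$. The first assertion below is a form of the small gain theorem (see \cite{HP}).

\begin{theorem}\label{const}
For every $\omega>0$,
\[
\lim_{k\to\infty}E_k(\omega)^{1/k}=\rho_\omega,\qquad\mbox{where}\quad
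\rho_\omega=\max_{z\in\Lambda}|1-\omega z|.
\]
If $0<\rho_\omega<1$, then $\rho_\omega=\rho$ if and only if $\Lambda$ contains the whole circle $|1-\omega z|=\rho_\omega$.
\end{theorem}

\begin{proof}
Linear solvers and (\ref{two}) give $E_k(\omega)\ge\rho_\omega^k$. For the upper bound, fix $\tau>\rho_\omega$. On the circle $|1-\omega z|=\tau$ we have $R\le R_0$ and $G\le G_0<1$ for some constants $R_0$ and $G_0$.

The errors satisfy $e_{j+1}=(I-\omega T)e_j-\omega Bd_j$ with $\|d_j\|\le\|Ce_j\|$. Continue this recurrence with $d_j=0$ for $j\ge k$. The series $\hat e=\sum_je_j(1-\omega z)^{-j-1}$ and $\hat d=\sum_jd_j(1-\omega z)^{-j-1}$ converge on the circle, and
\[
\hat e=(zI-T)^{-1}(B\hat d-e_0/\omega).
\]
Let $\|\cdot\|_\tau$ denote the root mean square norm on the circle. Parseval's identity gives
\[
\|\hat d\|_\tau\le\|C\hat e\|_\tau\le G_0\|\hat d\|_\tau+\beta R_0\|e_0\|/\omega.
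\]
Thus $\|\hat d\|_\tau$, and then $\|\hat e\|_\tau$, are at most a constant times $\|e_0\|$, uniformly in $k$ and in the model. Since $\|e_k\|\le\tau^{k+1}\|\hat e\|_\tau$, the first assertion follows.

Now let $0<\rho_\omega<1$, so that $0\in\mathcal D$ and $\rho\le\rho_\omega$. Suppose that $\Lambda$ contains the circle $|1-\omega z|=\rho_\omega$. For $P\in\Pi_k$, the maximum principle for $P(z)/(1-\omega z)^k$ outside this circle gives $\max_\Lambda|P|\ge\rho_\omega^k|P(0)|$. Hence $\rho=\rho_\omega$.

Suppose instead that $\Lambda$ misses a point of the circle. This point lies in $\mathcal D$. If $\Lambda$ has capacity zero, then $\rho=0<\rho_\omega$. Otherwise the function $g(z)-\log(|1-\omega z|/\rho_\omega)$ is harmonic and nonnegative outside the circle, and positive near the missing point. It is therefore positive at $0$, and (\ref{green}) gives $\rho<\rho_\omega$.
\end{proof}

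\section{Forward stability of IR($\Omega$)}
\label{stab}
Let all operations now be performed in floating point arithmetic with machine precision $\eps$, without underflow or overflow \cite[Chapter 2]{Higham}. As in \cite{SKW}, we assume that computed residuals satisfy
\begin{equation}\label{res}
\tilde r=b-A\tilde x+\Delta r,\qquad
\|\Delta r\|\le L(n)\,\eps\,(\|b\|+\|A\|\|\tilde x\|),
\end{equation}
with $L(n)\ge1$. We restart IR($\Omega$) every $k$ steps, and denote by $\tilde x^{(m)}$ the vector computed after $m$ cycles.

\begin{theorem}\label{forward}
Let $\Omega$ be as in Theorem \ref{upper}, with $\gamma<1$. Assume (\ref{res}), and let $S$ obey a model in $\F$ on the computed residuals. There is a constant $K\ge1$, depending only on $\Omega$ and $\beta$, such that if
\[
\sigma=L(n)\,\eps\,\kappa(A)\le\frac{1-\gamma}{2K},
\]
then for all $m$
\begin{equation}\label{fs}
\|\tilde x^{(m)}-x^*\|\le(\gamma+K\sigma)^m\|\tilde x^{(0)}-x^*\|+\frac{2K\sigma}{1-\gamma}\,\|x^*\|.
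\end{equation}
\end{theorem}

\begin{proof}
Consider one cycle. Put $\tilde e_j=x^*-\tilde x_j$ and $a=\|\tilde e_0\|+\|x^*\|$. We have $\eps\le\sigma\le1$, and all implied constants below depend only on $\Omega$ and $\beta$. By (\ref{res}), $\tilde r_j=A(\tilde e_j+\xi_j)$ with $\|\xi_j\|\le\sigma(\|x^*\|+\|\tilde x_j\|)$. Hence
\[
\tilde p_j=T(\tilde e_j+\xi_j)+B\tilde d_j,\qquad
\|\tilde d_j\|\le\|C(\tilde e_j+\xi_j)\|.
\]
The update, including the rounding of the coefficients, satisfies
\[
\tilde e_{j+1}=\tilde e_j-\sum_{i\le j}\omega_{ji}\tilde p_i+\eta_j,\qquad
\|\eta_j\|\le\mathcal O(\eps)\Bigl(\|\tilde x_j\|+\sum_{i\le j}\|\tilde p_i\|\Bigr).
\]
By induction, all $\tilde x_j$ and $\tilde p_j$ are $\mathcal O(a)$. So all $\xi_j$ and $\eta_j$ are $\mathcal O(\sigma a)$.

We construct a nearby exact solution of (\ref{run}), starting from $e_0=\tilde e_0$. Given $e_j$, let $d_j$ be the point nearest to $\tilde d_j$ in the ball $\|d\|\le\|Ce_j\|$. Then
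\[
\|d_j-\tilde d_j\|\le\beta\,\|e_j-\tilde e_j-\xi_j\|.
\]
A second induction shows that $e_j-\tilde e_j$ and $p_j-\tilde p_j$ are $\mathcal O(\sigma a)$. Theorem \ref{upper} gives $\|e_k\|\le\gamma\|e_0\|$, and therefore
\[
\|\tilde e_k\|\le(\gamma+K\sigma)\|\tilde e_0\|+K\sigma\|x^*\|.
\]
Since $1-\gamma-K\sigma\ge(1-\gamma)/2$, summing a geometric series gives (\ref{fs}).
\end{proof}

The limiting error is thus $\mathcal O(L(n)\eps)\,\kappa(A)\|x^*\|$, which is forward stability in the sense of \cite{SKW}. The constant $K$ is independent of $n$ and $A$, but we do not claim that it is small.

\section{Examples}
\label{ex}
The examples are worked out analytically. In each of them, $\F$ is the class generated by the stated models.

\begin{example}\label{e1}
Let $S$ satisfy (\ref{q}) with $0<q<1$. Then $\Lambda$ is the disc $|z-1|\le q$, so $E_k\ge q^k$. Each step of IR($1$) multiplies the norm of the error by at most $q$. Hence $E_k=q^k$. Under this hypothesis the choice $\omega=1$ recommended in \cite{SKW} is optimal, for every $k$, among all black-box algorithms.
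\end{example}

\begin{example}\label{e2}
Backward error analysis leads to a different hypothesis: $y=S(r)$ solves $(A+\Delta A)y=r$ with $\|A^{-1}\Delta A\|\le t$, where $0<t<1$. For $u=A^{-1}r$ this means $\|y-u\|\le t\|y\|$, or equivalently
\[
\|(1-t^2)y-u\|\le t\,\|u\|.
\]
So $\Lambda$ is the disc with centre $1/(1-t^2)$ and radius $t/(1-t^2)$. Now $E_k=t^k$, and it is attained by the under-relaxation $\omega=1-t^2$. Wilkinson's choice has $\rho_1=t/(1-t)$ and can diverge for $t>1/2$.
\end{example}

\begin{example}\label{e3}
We return to the first experiment of \cite{SKW}, Gaussian elimination with partial pivoting on Wilkinson's matrix $A=LU$. Here $L$ is unit lower triangular with all entries below the diagonal equal to $-1$. The matrix $U$ is the identity with its last column replaced by $(1,2,\ldots,2^{n-1})^T$. Both factors are computed exactly in binary arithmetic. If $n\eps\le0.1$ and there is no underflow or overflow, the two substitutions give $(A+\Delta A)y=r$ with $|\Delta A|\le3n\eps|L||U|$ (see \cite[Theorem 8.5]{Higham}).

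Let $w=(1,2,\ldots,2^{n-2},1)^T$ and $D=\operatorname{diag}(w)$. For $i>j$ we have $(L^{-1})_{ij}=2^{i-j-1}$. Hence the last row of $A^{-1}$ is $(2^{-1},\ldots,2^{1-n},2^{1-n})$, and
\[
(A^{-1})_{ij}=(L^{-1})_{ij}-2^{i-1}(A^{-1})_{nj}\qquad(i<n).
\]
This gives $|A^{-1}|_{ij}\le w_i2^{1-j}$ for all $i,j$. Since $(|L||U|w)_j\le2^{j+1}$, we obtain $|A^{-1}||L||U|w\le4nw$, and so
\[
\|D^{-1}A^{-1}\Delta A\,D\|\le t=12\,n^{5/2}\eps.
\]

If $t<1$, the solver obeys the model $\bigl(I/(1-t^2),\,tD/(1-t^2),\,D^{-1}\bigr)$, whose pseudospectrum is the disc of Example \ref{e2}. For $n=100$ in double precision, $t<3\cdot10^{-10}$. Thus $\rho_\omega$ differs from $|1-\omega|$ by at most $\omega t/(1-t)$, in spite of the growth factor $2^{99}$. This agrees with the ratios in Table~1 of \cite{SKW}, where the hypothesis $q\le0.1$ fails.
\end{example}

\begin{example}\label{e4}
Let $W\subset\mathbb C$ be compact, convex and symmetric about the real axis. Consider the models $(T,\delta I,I)$ in which the numerical range of $T$ lies in $W$, and let $0<\delta<\operatorname{dist}(0,W)$. The bound $\|(zI-T)^{-1}\|\le1/\operatorname{dist}(z,W)$ is attained by normal matrices. So $\Lambda=\{z:\operatorname{dist}(z,W)\le\delta\}$. This convex set contains the numerical range of every $N\in\N$.

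Let $F_k$ be the $k$th Faber polynomial of $\Lambda$. Beckermann \cite{Beck} proved that $\|F_k(N)\|\le2$ for such matrices. By \cite{KP}, $|F_k-\varphi^k|\le1$ outside a convex set, where $\varphi$ is its exterior conformal map. Hence $|F_k(0)|\ge\rho^{-k}-1$. Together with $E_k\le1$, this gives
\[
\rho^k\le E_k\le3\rho^k.
\]
By Theorem \ref{upper}, Beckermann's estimate for GMRES thus extends to inexact solvers, with IR($\Omega$) in place of GMRES.

For instance, let $W=\{z:\operatorname{Re}z\ge\mu,\ |z|\le1\}$ and $\cos\psi=(\mu-\delta)/(1+\delta)$. The formula of \cite{BGT} for a circular segment gives $\rho\le2\sin\bigl(\psi/(4-2\psi/\pi)\bigr)$. This means $\mathcal O(1/\cos\psi)$ calls per digit, whereas Elman's factor $\sin\psi$ corresponds to $\mathcal O(1/\cos^2\psi)$ calls.
\end{example}

\begin{example}\label{e5}
Let $A$ be symmetric indefinite, and let a positive definite preconditioner $M$ be applied with relative error $q\in(0,1)$ in the $M$-norm. After a change of variables the models are $(T,I,qT)$ with $T$ symmetric. Suppose that the eigenvalues of $T$ satisfy $1/\kappa\le|\lambda|\le1$. Then $\Lambda$ is the union of the discs $|z-\lambda|\le q|\lambda|$ over all such real $\lambda$. It consists of two convex bodies separated by the imaginary axis. Hence $\rho_\omega>1$ for all $\omega>0$, but $\rho<1$ for every $\kappa$ and every $q<1$. We show that, for fixed $q$ and $\kappa\to\infty$,
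\begin{equation}\label{indef}
\frac1{\log(1/\rho)}=\Theta(\kappa^\nu),\qquad\nu=\frac{\pi}{2\arccos q}.
\end{equation}

Put $\theta=\arcsin q$, so that $\nu=\pi/(\pi-2\theta)$. The sector $\theta<\arg z<\pi-\theta$ misses $\Lambda$. Since $\Lambda$ lies in the disc $|z|\le2$, we have $g\ge1$ for $|z|=6$. On the part of the sector with $|z|<6$, the maximum principle gives
\[
g(z)\ge(|z|/6)^\nu\sin\bigl(\nu(\arg z-\theta)\bigr).
\]
The disc $|z|<a=(1-q)/\kappa$ also misses $\Lambda$. By Harnack's inequality, $g(0)\ge g(ia/2)/3\ge(a/12)^\nu/3$.

For the upper bound on $g(0)$, extend $g$ by zero on $\Lambda$. It is even, so $h(w)=g(\sqrt w)$ is well defined, continuous and subharmonic. As $\Lambda$ contains the disc $|z-1|\le q$, we have $h\le\log(2/q)$ for $|w|\le1$. With $c=\cos\theta$, the function $h$ vanishes where $|\arg w|\le2\theta$ and $c^2/\kappa^2\le|w|\le c^2$.

Put $v=c^2/(\kappa^2\sin2\theta)$ and let $\kappa$ be so large that $v<c^2/2$. Then $h$ vanishes on both straight sides of the circular sector
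\[
|w-v|<c^2/2,\qquad|\arg(v-w)|<\pi-2\theta.
\]
The function $(2(v-w)/c^2)^{\nu/2}$ maps this sector onto the right half of the unit disc. There the harmonic measure of the arc at a real point $x$ is $(4/\pi)\arctan x\le2x$. Therefore
\[
g(0)=h(0)\le2\log(2/q)\,(2/\sin2\theta)^{\nu/2}\,\kappa^{-\nu},
\]
and (\ref{indef}) follows from (\ref{green}).

The asymptotic number of calls per digit is of order $\kappa$ for an exact preconditioner. By (\ref{indef}), the exponent is about $1.07$ for $q=0.1$ and equals $2$ for $q=1/\sqrt2$. An exponent of the same form appears in \cite{Chen} for exact products and spectra in an annular sector.
\end{example}

\medskip

These examples show that the best use of a solver depends on what is known about its errors. If only the relative error bound (\ref{q}) is known, no black-box method improves on $\omega=1$ in the worst case. Under the backward error bound of Example \ref{e2}, under-relaxation is optimal. If $0<\rho<1$ and the outer boundary of $\Lambda$ is not a circle, no constant relaxation attains the optimal convergence factor, while IR($\Omega$) comes arbitrarily close to it.

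\end{document}
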